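# Sharp Oracle Inequalities for Correntropy Regression under a Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies regression under the maximum correntropy criterion when the response is heavy-tailed and the regression function lies at distance $\Delta$ from the hypothesis space. For $m$ observations, a finite fourth moment and entropy exponent $p$, Feng, Huang, Shi, Yang and Suykens bounded the squared error by $3\Delta^2+O(m^{-2/(3+3p)})$. We replace the factor 3 by 1 and determine the optimal remainder as a function of $m$ and $\Delta$, with no logarithmic gap. This is done for every $p>0$ and every moment order $q\in(1,4]$, except for the single pair $p=q=2$. When $p<2<q$, the original estimator is optimal among estimators with values in the hypothesis space, and a second correntropy step is optimal among all estimators. Heavy tails change both the cost of misspecification and the entropy threshold beyond which that cost is unavoidable. In particular, for $q<2$ the threshold is $p=q/(q-1)$.

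**Keywords:** correntropy, robust regression, sharp oracle inequality, misspecification, heavy tails, minimax rates

## 1. Introduction and Motivation

Correntropy measures the similarity of two random variables through a Gaussian kernel (see Liu et al., 2007). In regression, maximizing it amounts to minimizing the bounded, nonconvex loss
$$\ell_\sigma(y,u)=\sigma^2\big(1-e^{-(y-u)^2/\sigma^2}\big).$$
Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a distribution $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a separable metric space, and let $f_\rho(x)=\mathbb E(Y\mid X=x)$. For a compact set $\mathcal H\subset C(\mathcal X)$, the maximum correntropy criterion for regression (MCCR) produces
$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\mathcal E^\sigma_{\mathbf z}(f),\qquad \mathcal E^\sigma_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\ell_\sigma(y_i,f(x_i)).\tag{1}$$

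Write $\|\cdot\|$ for the norm of $L^2(\rho_{\mathcal X})$, let $f_{\mathcal H}$ be a nearest point to $f_\rho$ in $\mathcal H$, and put $\Delta=\|f_{\mathcal H}-f_\rho\|$. The main theorem of Feng et al. (2015, Theorem 4) assumes that $\mathbb EY^4<\infty$ and that the sup-norm entropy of $\mathcal H$ at radius $\eta$ is $O(\eta^{-p})$. It states that, with confidence $1-\delta$,
$$\|f_{\mathbf z}-f_\rho\|^2\le3\Delta^2+C\log(2/\delta)\big(\sigma^{-2}+\sigma m^{-1/(1+p)}\big).\tag{2}$$
The best choice of $\sigma$ leaves a remainder of order $m^{-2/(3+3p)}$.

Because of the factor 3, inequality (2) does not show that $f_{\mathbf z}$ eventually predicts as well as $f_{\mathcal H}$. We therefore ask for the smallest remainder in an inequality with leading constant 1, and for an MCCR estimator that attains it. The answer depends on whether the estimator is *proper*, that is, takes its values in $\mathcal H$. Under the assumptions of (2), we prove that the optimal order of $\|\hat f-f_\rho\|^2-\Delta^2$ is as follows.

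| Entropy exponent | Proper estimators | All estimators |
|---|---|---|
| $p<1$ | $m^{-2/3}+\sqrt{\Delta/m}$ | $m^{-2/3}$ |
| $p=1$ | $(\log m/m)^{2/3}+\sqrt{\Delta\log(e+1/\Delta)/m}$ | $(\log m/m)^{2/3}$ |
| $1<p<2$ | $m^{-2/(2+p)}+\Delta^{1-p/2}m^{-1/2}$ | $m^{-2/(2+p)}$ |
| $p=2$ | $m^{-1/2}\log(e+m\Delta^4)$ | the same |
| $p>2$ | $m^{-2/(2+p)}+\Delta^{1-2/p}m^{-1/p}$ | the same |

The table is the case $q=4$ of results for a finite $q$-th moment, which also cover responses of infinite variance.

Section 2 states the results and compares them with earlier work. Section 3 relates MCCR to least squares. Sections 4 and 5 prove the upper and the lower bounds. Section 6 discusses the scale parameter and other losses, and Section 7 concludes.

## 2. Results on Convergence Rates and Discussion

### 2.1 Definitions and Assumptions

Let $\mathcal N(\mathcal H,\eta)$ be the least number of sup-norm balls of radius $\eta$, centered in $\mathcal H$, that cover $\mathcal H$. Let $\mathcal N_2(\mathcal H,\eta)$ be the corresponding number for the seminorm $(n^{-1}\sum_{i\le n}f(x_i)^2)^{1/2}$, maximized over $n$ and over all $(x_1,\dots,x_n)\in\mathcal X^n$.

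**Complexity Assumption.** For some $p,A>0$, we have $\log\mathcal N_2(\mathcal H,\eta)\le A\eta^{-p}$ for all $\eta>0$.

**Moment Assumption.** For some $q>1$ and $M<\infty$, we have $\mathbb E|Y|^q\le M$.

Since $\mathcal N_2\le\mathcal N$, the first assumption is weaker than the one behind (2). The second does not bound any conditional moment of the noise. As in Feng et al. (2015), $f_\rho$ is bounded, and we fix $B\ge1$ that bounds $|f_\rho|$ and $|f|$ for all $f\in\mathcal H$. The letters $C,c$ denote positive constants depending only on $p,q,A,B,M$, and $\asymp$ means equality up to such constants. Minimizers and nets are assumed to be selected measurably.

Throughout, $(p,q)\ne(2,2)$. Put
$$s=\max\Big\{2,\frac q{q-1}\Big\},\qquad p_*=\begin{cases}4/q,&q>2,\\ s,&q\le2,\end{cases}\qquad\bar p=\max\{p,p_*\}.$$
Let $\Lambda(u)=\log(e+u)$ if $p=p_*$, and $\Lambda(u)=1$ otherwise. The rate for $\Delta=0$ will be given by the decreasing function
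$$r(u)=\big(\Lambda(u)/u\big)^{2/(s+\bar p)}.$$
The cost of misspecification has four regimes:
$$\omega_m(\Delta)=\begin{cases}\Delta^{1-\bar p/2}\sqrt{\Lambda(1/\Delta)/m},&\text{Regime I: } q>2,\ p<2,\\ 0,&\text{Regime II: } q\le2,\ p\le s,\\ m^{-1/2}\log(1+m\Delta^4),&\text{Regime III: } q>2,\ p=2,\\ \Delta^{1-s/p}m^{-1/p},&\text{Regime IV: } p>s,\end{cases}$$
with $\omega_m(0)=0$. The scale parameter enters only through
$$b_\sigma=\sigma^{-\beta}+\sigma/m,\qquad\beta=\min\{q-1,2\}.$$

Besides (1), we use two estimators that minimize the same empirical risk over other sets.

**Definition (Star MCCR).** The estimator $f^{\rm star}_{\mathbf z}$ minimizes $\mathcal E^\sigma_{\mathbf z}$ over $\{\lambda f_{\mathbf z}+(1-\lambda)f:f\in\mathcal H,\ 0\le\lambda\le1\}$.

**Definition (Sieve MCCR).** For $m\ge3$, take three disjoint blocks of $n=\lfloor m/3\rfloor$ observations.

1. For $j=0,\dots,\lceil\log_2n\rceil$, let $\mathcal H_j\subset\mathcal H$ be a minimal $2^{-j}$-net in the empirical seminorm of the first block.
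2. On the second block, run MCCR over each $\mathcal H_j$ and over $\mathcal H$.
3. On the third block, run MCCR over the finitely many functions obtained in step 2.

The output $f^{\rm sieve}_{\mathbf z}$ is proper, and its construction uses neither $p$ nor $\Delta$.

### 2.2 Main Results

The Complexity and Moment Assumptions are in force in Theorems 1–3, where $\sigma>0$ and $0<\delta<1$ are arbitrary. The first result concerns the original estimator.

**Theorem 1.** *In Regimes I and II, with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|^2\le\Delta^2+C\log(2/\delta)\big(b_\sigma+r(m)+\omega_m(\Delta)\big).$$
*In Regimes III and IV the same holds with $\omega_m(1)$ in place of $\omega_m(\Delta)$. In Regime I, moreover, for each $\theta\in[m^{-1/2},1]$, with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|^2\le(1+\theta)\Delta^2+C\log(2/\delta)\big(b_\sigma+\theta\,r(m\theta^2)\big).\tag{3}$$

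In Regime I the term $\omega_m$ can be removed, either by leaving $\mathcal H$ or by convexity. For convex $\mathcal H$, call $\hat f\in\mathcal H$ *stationary* if
$$\sum_{i=1}^m\partial_u\ell_\sigma(y_i,\hat f(x_i))\,(f-\hat f)(x_i)\ge0\qquad\text{for all }f\in\mathcal H.$$

**Theorem 2.** *In Regime I, with confidence $1-\delta$,*
$$\|f^{\rm star}_{\mathbf z}-f_\rho\|^2\le\Delta^2+C\log(2/\delta)\big(b_\sigma+r(m)\big).$$
*If $\mathcal H$ is convex, this bound holds simultaneously for all stationary points of (1).*

In Regimes III and IV, the sieve recovers the dependence on $\Delta$.

**Theorem 3.** *In Regimes III and IV, with confidence $1-\delta$,*
$$\|f^{\rm sieve}_{\mathbf z}-f_\rho\|^2\le\Delta^2+C\log(2/\delta)\big(b_\sigma+r(m)+\omega_m(\Delta)\big).$$

The terms $r$ and $\omega_m$ cannot be reduced, even under the sup-norm entropy condition.

**Theorem 4.** *For each $(p,q)$ there are a compact metric space $\mathcal X$, a compact set $\mathcal H\subset C(\mathcal X)$ and constants $A,B,M,c$, with $\log\mathcal N(\mathcal H,\eta)\le A\eta^{-p}$ for all $\eta>0$, such that the following holds. For every $m\ge1$, every $\Delta_0\in[0,1]$ and every proper estimator $\hat f$, some $\rho$ with $\mathbb E|Y|^q\le M$, $|f_\rho|\le B$ and $\Delta\le\Delta_0$ satisfies*
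$$\mathbb E\|\hat f-f_\rho\|^2\ge\Delta^2+c\big(r(m)+\omega_m(\Delta_0)\big).$$
*In Regimes II–IV this is true of every estimator. In Regime I it is true of every estimator once $\omega_m(\Delta_0)$ is deleted.*

### 2.3 Discussion and Comparisons

#### 2.3.1 Convergence Rates

Take $\sigma=m^{1/\min\{q,3\}}$. Then $b_\sigma=2m^{-\beta/(1+\beta)}$, which is at most $2r(m)$ whenever $q\le4$. The estimators do not depend on $\delta$, so the upper bounds integrate to bounds in expectation that match Theorem 4. Optimality is meant in the worst case over the spaces and distributions allowed by the assumptions. A particular space may admit a faster rate.

For $q=4$, Theorem 1 implies (2) for every $\sigma$. To see this, use (3) with $\theta=1$ when $p<2$, and note that $\sigma^{-2}+\sigma m^{-1/(1+p)}\ge m^{-2/(3+3p)}$. The gain in the rate is polynomial for every $p$. At $p=1$, for example, $m^{-1/3}$ becomes $(\log m/m)^{2/3}$, and the logarithm is necessary.

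The tails affect the cost of misspecification in two ways. If $q>2$ and $p<4/q$, proper estimators pay $\Delta^{1-2/q}m^{-1/2}$, however small $p$ is. If $q<2$, misspecification is free up to $p=q/(q-1)>2$. Beyond this point every estimator pays $\Delta^{1-q/(p(q-1))}m^{-1/p}$.

#### 2.3.2 Comparisons with Related Studies

Feng and Wu (2020) extended the analysis of MCCR to moments of any order $q>1$. Feng (2021) obtained the bound $\sigma^{-\beta}+\sigma m^{-1/(1+p)}$ under a conditional moment bound and with $\Delta=0$. At $q=4$ this gives the same rate as (2).

For least squares, Han and Wellner (2019) treat independent heavy-tailed noise. Kuchibhotla and Patra (2022) obtain $m^{-2/(2+p)}$, with polynomial confidence, for $p<2$, $q\ge1+2/p$ and bounded conditional variance. Ding et al. (2025) allow infinite variance and large classes, with bounds that hold up to logarithms and do not have leading constant 1. Li and Neykov (2026) characterize minimax rates over star-shaped classes for $\Delta=0$ and bounded conditional variance. The procedures of Mendelson (2019, 2026) have leading constant 1 under heavy tails, but require conditions such as an $L^4$–$L^2$ norm equivalence, which our assumptions do not provide.

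The closest work on the dependence on $\Delta$ is that of Rakhlin et al. (2017), who formulated this minimax problem for bounded responses. They obtained the remainder $m^{-2/(2+p)}$ for $p<2$, and $m^{-2/(2+p)}+\min\{\Delta^2,m^{-1/p}\}$ for $p>2$. For $q\ge2$ the rate in Theorem 3 is never larger than the latter. The thresholds $4/q$ and $q/(q-1)$ have no counterpart in their setting.

Several of our tools come from earlier work. The star construction is due to Audibert (2007), and its analysis through offset processes to Liang et al. (2015); see Kanade et al. (2022) for exponential tails. Slow rates for proper estimators over nonconvex classes go back to Lee et al. (1998). The sieve is motivated by Birgé and Massart (1993), and its three-block structure follows Rakhlin et al. (2017). Inequalities like Proposition 8, with additional logarithms, follow from Srebro et al. (2010). Our proof of it uses the halving argument of Alon et al. (2021).

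## 3. A Connection between MCCR and Least Squares

Feng et al. (2015, Lemma 7) and Feng and Wu (2020) compare the population risks of the two methods. We need a comparison on the sample, which shows that MCCR is nearly least squares with the damped response
$$\tilde y=ye^{-y^2/\sigma^2},\qquad|\tilde y|\le\min\{|y|,\sigma\}.$$
Theorems 1–3 are trivial for $\sigma<1$, because then $b_\sigma>1$. We assume $\sigma\ge1$ from now on. Write $P$ and $P_m$ for expectation and sample mean, and put $\mathcal L_{\mathbf z}(f)=P_m(f^2-2\tilde yf)$.

**Lemma 5.** *We have $\mathbb E|Y-\tilde Y|\le C\sigma^{-\beta}$. Let*
$$R(y,u)=\ell_\sigma(y,u)-\ell_\sigma(y,0)-(u^2-2\tilde yu),\qquad e_{\mathbf z}=P_m\sup_{|u|\le B}\big(|R(y,u)|+|\partial_uR(y,u)|\big).$$
*For $t\ge1$, with probability at least $1-e^{-t}$, we have $e_{\mathbf z}\le Ctb_\sigma$.*

**Proof.** The first claim follows from $|y-\tilde y|\le|y|\min\{1,y^2/\sigma^2\}\le|y|^{1+\beta}\sigma^{-\beta}$.

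For $\phi(v)=1-e^{-v^2}$ we have $|\phi''(v)-2|\le6\min\{1,v^2\}$. Hence $|\partial_u^2R|\le6\zeta(y)$ for $|u|\le B$, where $\zeta(y)=\min\{1,(B+|y|)^2/\sigma^2\}$. Both $R$ and $\partial_uR$ vanish at $u=0$, so $e_{\mathbf z}\le CP_m\zeta$.

Now $P\zeta\le\sigma^{-\beta}\mathbb E(B+|Y|)^\beta$, and $Pe^\zeta\le e^{2P\zeta}$ because $0\le\zeta\le1$. Markov's inequality gives $P_m\zeta\le2P\zeta+t/m$ with the stated probability. ∎

In particular, a minimizer of $\mathcal E^\sigma_{\mathbf z}$ over any set of functions bounded by $B$ minimizes $\mathcal L_{\mathbf z}$ over that set to within $2e_{\mathbf z}$.

## 4. Deriving the Upper Bounds

The Moment Assumption does not imply $\mathbb E[Y^2g(X)^2]\le C\|g\|^2$, since large responses may occur exactly where $g$ is large. We therefore split the sample according to the size of the response and localize each part at its own scale.

### 4.1 Decomposing the Error

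For $f,f_0$ bounded by $B$ and $\lambda\in[1,2]$, set
$$g=f-f_0,\qquad h_{g,\lambda}=\lambda g^2-2(\tilde y-f_0)g.$$
Then $P_mh_{g,1}=\mathcal L_{\mathbf z}(f)-\mathcal L_{\mathbf z}(f_0)$. By Lemma 5, $Ph_{g,1}$ differs from $\|f-f_\rho\|^2-\|f_0-f_\rho\|^2$ by at most $C\sigma^{-\beta}$. Therefore
$$\|f-f_\rho\|^2-\|f_0-f_\rho\|^2\le\mathcal L_{\mathbf z}(f)-\mathcal L_{\mathbf z}(f_0)+(P-P_m)h_{g,1}+C\sigma^{-\beta}.\tag{4}$$

### 4.2 Concentration Estimates

Let $\bar{\mathcal H}$ be the union of all segments with endpoints in $\mathcal H$. Fix $\mathcal F\subset\bar{\mathcal H}$ and $f_0\in\mathcal F$, and put
$$\mathcal G=\mathcal F-f_0,\qquad N=\min\{m,1+\log|\mathcal F|\}.$$
We have $\log\mathcal N_2(\mathcal G,\eta)\le C\eta^{-p}$. Indeed, one ball suffices for $\eta\ge2B$. For smaller $\eta$, cover the two endpoints and the mixing coefficient separately, and then move the centers into $\mathcal F$ at the cost of doubling the radius. Since $\bar{\mathcal H}$ is compact, suprema over $\mathcal G$ reduce to countable ones.

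Define
$$\Phi_N(\theta)=\begin{cases}\theta\,r(m\theta^2)&\text{in Regime I},\\ r(m)&\text{in Regime II},\\ m^{-1/2}\log\big(e+N/(\theta\sqrt m)\big)&\text{in Regime III},\\ m^{-1/s}N^{1/s-1/p}&\text{in Regime IV}.\end{cases}$$
For fixed $c\in(0,1]$, replacing $\theta$ by $c\theta$ changes $\Phi_N$ by at most a constant factor.

**Proposition 6.** *Let $\theta\in[m^{-1/2},1]$, $\lambda\in[1,2]$ and $t\ge1$. With probability at least $1-2e^{-t}$, every $g\in\mathcal G$ satisfies*
$$(P-P_m)h_{g,\lambda}\le\frac\theta{12}\|g\|^2+Ct\big(b_\sigma+\Phi_N(\theta)\big).$$

**Corollary 7.** *Let $\hat f$ minimize $\mathcal E^\sigma_{\mathbf z}$ over $\mathcal F$. For $\theta$ and $t$ as above, with probability at least $1-3e^{-t}$,*
$$\|\hat f-f_\rho\|^2\le(1+\theta)\|f_0-f_\rho\|^2+Ct\big(b_\sigma+\Phi_N(\theta)\big).$$

**Proof.** Insert Lemma 5 and Proposition 6 into (4). Use $\|g\|^2\le2\|\hat f-f_\rho\|^2+2\|f_0-f_\rho\|^2$ and $(1+\theta/6)/(1-\theta/6)\le1+\theta$. ∎

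The next estimate transfers an empirical net to $L^2(\rho_{\mathcal X})$.

**Proposition 8.** *Let $p\ge2$. Put $\kappa_n^2=n^{-2/p}$ if $p>2$, and $\kappa_n^2=n^{-1}\log^3(en)$ if $p=2$. For $t\ge1$, with probability at least $1-e^{-t}$ over $n$ observations, every $g\in\mathcal H-f_{\mathcal H}$ satisfies*
$$\|g\|^2\le C\big(P_ng^2+t\kappa_n^2\big).$$

### 4.3 Proofs

#### 4.3.1 Lemmas

We use the following form of the inequality of Bousquet (2002).

**Lemma 9.** *Let $Z=\sup_h(P-P_m)h$ over a countable class with $|h|\le U$ and $Ph^2\le V$. For $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$Z\le2\mathbb EZ+\sqrt{2V\tau/m}+3U\tau/m.$$

For $L\ge1$, let $\mathcal J_L(\gamma)=\int_0^\gamma\min\{L,u^{-p}\}^{1/2}du$. Direct integration gives
$$\mathcal J_L(\gamma)\le C\begin{cases}\gamma^{1-p/2},&p<2,\\ \log(e+L\gamma^2),&p=2,\\ L^{1/2-1/p},&p>2.\end{cases}\tag{5}$$

**Lemma 10.** *Fix $x_1,\dots,x_n$ with $1\le n\le m$, positive integers $t_1,\dots,t_n$, and $\theta>0$. Let $\varphi_i$ be $Ct_i$-Lipschitz on $[-2B,2B]$, with $\varphi_i(0)=0$. For independent random signs $\varepsilon_i$, put*
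$$W=\mathbb E_\varepsilon\sup_{g\in\mathcal G}\sum_{i=1}^n\Big[\varepsilon_i\varphi_i(g(x_i))-\frac\theta2g(x_i)^2\Big],\qquad V^2=\sum_{i=1}^nt_i^2,\qquad L=\min\{n,N\}.$$

*(a) We have $W\le CV\mathcal J_L(1)$.*

*(b) If all $t_i$ equal $T$, then for every $\gamma>0$,*
$$W\le C\big(T\sqrt n\,\mathcal J_L(\gamma)+T^2\gamma^{-p}/\theta+\theta n\gamma^2\big).$$

**Proof.** The seminorm $|g|^2=V^{-2}\sum_it_i^2g(x_i)^2$ is an empirical seminorm with repeated points, so the entropy bound applies to it. The process $S(g)=\sum_i\varepsilon_i\varphi_i(g(x_i))$ has sub-Gaussian increments with parameter $CV|g-g'|$.

Let $\gamma_j=2^{-j}\gamma$, and let $\Pi_jg$ be a nearest point to $g$ in a minimal $\gamma_j$-net of $\mathcal G$. Let $j_*\ge0$ be the first index with $\gamma_{j_*}\le L^{-1/p}$. For $1\le j\le j_*$, the maximal inequality for finitely many sub-Gaussian variables gives
$$\mathbb E\sup_g[S(\Pi_jg)-S(\Pi_{j-1}g)]\le CV\gamma_j^{1-p/2}\le CV[\mathcal J_L(\gamma_{j-1})-\mathcal J_L(\gamma_j)].$$
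The expected supremum of $S(g)-S(\Pi_{j_*}g)$ is at most $CV\gamma_{j_*}\sqrt n$ by Cauchy–Schwarz. It is also at most $CV\gamma_{j_*}\sqrt{\log|\mathcal F|}$ by the maximal inequality. Since $\gamma_{j_*}\sqrt L=\mathcal J_L(\gamma_{j_*})$, summing gives
$$\mathbb E\sup_g[S(g)-S(\Pi_0g)]\le CV\mathcal J_L(\gamma).$$

For (a), take $\gamma=2B$ and $\Pi_0g=0$.

For (b), note that $\sum_ig(x_i)^2\ge\frac12\sum_i\Pi_0g(x_i)^2-n\gamma^2$. Each fixed $g'$ satisfies
$$\mathbb E\exp\Big(\frac{c\theta}{T^2}\Big[S(g')-\frac\theta4\sum_ig'(x_i)^2\Big]\Big)\le1$$
for a small constant $c$. The expected maximum of the bracket over the $\gamma$-net is therefore at most $CT^2\gamma^{-p}/\theta$. ∎

#### 4.3.2 Proof of Proposition 6

Write $h_g=h_{g,\lambda}$. We first show that, for all $0<\theta\le1$,
$$\Psi(\theta):=\mathbb E\sup_{g\in\mathcal G}\big\{(P-P_m)h_g-\theta\|g\|^2\big\}\le C\Phi_N(\theta).\tag{6}$$
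The expression in braces equals $(P-P_m)(h_g-\frac\theta2g^2)-\frac\theta2(P+P_m)g^2$. Symmetrization with an independent copy of the sample therefore gives $\Psi(\theta)\le2\mathbb EW/m$, where $W$ is as in Lemma 10 with $n=m$ and
$$\varphi_i(u)=(\lambda-\theta/2)u^2-2(\tilde y_i-f_0(x_i))u.$$

For $k\ge0$ put $T_k=2^k$. Say that observation $i$ has level $k$ if $T_k\le1+|y_i|<2T_k$. We may then take $t_i=T_k$. Let $n_k$ be the number of such observations, and set
$$\mu_k=\mathbb En_k/m,\qquad w_k=\mu_kT_k^q,\qquad\text{so that}\quad\sum_kw_k\le C.$$
The supremum of a sum is at most the sum of the suprema, so we may apply Lemma 10 to each level separately. Levels with $\mu_k=0$ are ignored.

*Regimes II and IV with $q\ge2$.* Apply Lemma 10(a) to the whole sample. Since $\mathbb EV\le C\sqrt m$, we get $\Psi(\theta)\le Cm^{-1/2}\mathcal J_N(1)$, and (5) gives (6).

*Regimes II and IV with $q<2$.* Here $s>2$. If $p\le2$, we may replace $p$ by a number in $(2,s)$, which preserves the entropy bound and does not change $\Phi_N$. So assume $p>2$.

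By Lemma 10(a) and (5), level $k$ contributes to $W$ at most
$$CT_k\min\{n_k^{1/2}N^{1/2-1/p},\ n_k^{1-1/p},\ n_k\}.$$
The third entry may be included because $n_k$ is an integer. By Jensen's inequality,
$$\Psi(\theta)\le C\sum_k\min\Big\{\frac{N^{1/2-1/p}T_k^{1-q/2}}{\sqrt m},\ \ \frac{w_k^{1-1/p}T_k^{q(1/p-1/s)}}{m^{1/p}},\ \ T_k^{1-q}\Big\}.$$

- If $p>s$, use the first entry for $T_k^q\le m/N$ and the second otherwise. Both geometric sums are at most $Cm^{-1/s}N^{1/s-1/p}$.
- If $p\le s$, use the third entry for $T_k^q>m$, which contributes at most $Cm^{-1/s}$, and the second entry otherwise. For $p<s$ this last sum is at most $Cm^{-1/s}$. For $p=s$ it has at most $C\log(e+m)$ terms, and Hölder's inequality bounds it by $C(\log(e+m)/m)^{1/s}$.

In the two remaining regimes $q>2$. By Lemma 10(b) and Jensen's inequality, for any deterministic $\gamma>0$, level $k$ contributes to $\mathbb EW/m$ at most
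$$C\Big(T_k\sqrt{\mu_k/m}\;\mathcal J_N(\gamma)+\frac{T_k^2\gamma^{-p}}{m\theta}+\theta\mu_k\gamma^2\Big).\tag{7}$$

*Regime III.* Use $\mu_k\le CT_k^{-q}$ and $\gamma^2=T_k^{1+q/2}/(\theta\sqrt m)$ in (7). Then
$$\Psi(\theta)\le\frac C{\sqrt m}\sum_kT_k^{1-q/2}\log\Big(e+\frac{NT_k^{1+q/2}}{\theta\sqrt m}\Big)\le C\Phi_N(\theta).$$

*Regime I.* Put $u=m\theta^2$. Use Lemma 10(a), or (7) with $\gamma^{2+p}=T_k^2/(u\mu_k)$, whichever is better. This gives
$$\Psi(\theta)\le C\theta\sum_k\min\Big\{u^{-1/2}T_k^{1-q/2},\ \ u^{-\frac2{2+p}}\,w_k^{\frac p{2+p}}\,T_k^{\frac{4-pq}{2+p}}\Big\}.$$
If $u\le1$, the first entries sum to at most $Cu^{-1/2}\le Cr(u)$. Let $u>1$. Over the levels with $T_k>u^{1/(q+2)}$, the first entries sum to at most $Cu^{-q/(q+2)}\le Cr(u)$. Over the other levels, the second entries sum to at most

- $Cu^{-2/(2+p)}$ if $pq>4$;
- $Cu^{-q/(q+2)}$ if $pq<4$;
- $C(\log(e+u)/u)^{2/(2+p)}$ if $pq=4$, by Hölder's inequality.

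In each case this is $Cr(u)$, and (6) is proved.

We now pass to high probability. Fix $\theta\in[m^{-1/2},1]$. For $v>0$, let
$$Z_v=\sup\{(P-P_m)h_g:g\in\mathcal G,\ \|g\|^2\le v\}.$$
For any $\theta'\in(0,1]$, inequality (6) gives $\mathbb EZ_v\le\theta'v+C\Phi_N(\theta')$. Also $|h_g|\le C(1+|\tilde y|)|g|\le C\sigma$. Let $\tau\ge1$.

If $q\le2$, then $Ph_g^2\le C\sigma^{2-q}$, and $\sqrt{\sigma^{2-q}\tau/m}\le\tau b_\sigma$.

If $q>2$, Hölder's inequality and $|g|\le2B$ give $Ph_g^2\le Cv^{1-2/q}$. By Young's inequality,
$$\sqrt{v^{1-2/q}\tau/m}\le\theta'v+\tau\theta'(m\theta'^2)^{-q/(q+2)}.$$
In this case we also have $\theta(m\theta^2)^{-q/(q+2)}\le\Phi_N(\theta)$, because $m\theta^2\ge1$.

Take $\theta'$ to be a small constant multiple of $\theta$. In both cases Lemma 9 shows that, with probability at least $1-e^{-\tau}$,
$$Z_v\le\theta v/48+\tau E,\qquad E=C\big(b_\sigma+\Phi_N(\theta)\big).$$
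Apply this with $\tau_j=2^jt$ and $v_j=48\tau_jE/\theta$ for $j\ge0$. Outside an event of probability $\sum_je^{-2^jt}\le2e^{-t}$, we have $Z_{v_j}\le\theta v_j/24$ for all $j$. If $\|g\|^2\le v_0$, this bounds $(P-P_m)h_g$ by $2tE$. If $v_{j-1}<\|g\|^2\le v_j$, it bounds it by $\theta\|g\|^2/12$. ∎

#### 4.3.3 Proof of Proposition 8

Fix $0<\alpha\le B$ and $2n$ points. Give each $g\in\mathcal H-f_{\mathcal H}$ a pattern in $\{0,1,*\}^{2n}$, with entry 1 where $|g|\ge2\alpha$, entry 0 where $|g|\le\alpha$, and entry $*$ elsewhere. A family $\mathcal C$ of patterns *shatters* a set of coordinates if it realizes every binary vector on that set. Let $\operatorname{sh}(\mathcal C)$ be the number of shattered sets.

The cube $\{0,1\}^k$ contains at least $e^{k/8}$ vectors at mutual Hamming distance at least $k/4$ (Massart, 2007, Lemma 4.7). A shattered set of size $k$ thus yields $e^{k/8}$ functions that are $\alpha/2$-separated in an empirical seminorm. Hence $k\le v:=C\alpha^{-p}$, where we take $C$ large enough that $v\ge1$. The usual bound on sums of binomial coefficients gives $\log_2\operatorname{sh}(\mathcal C)\le Cv\log(e+n/v)$ for the family $\mathcal C$ of all patterns.

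For any family $\mathcal C'$, let $\mathcal C'_{i,a}$ consist of its members with entry $a$ at coordinate $i$. Then
$$\operatorname{sh}(\mathcal C')\ge\operatorname{sh}(\mathcal C'_{i,0})+\operatorname{sh}(\mathcal C'_{i,1}).$$
Indeed, a set shattered by either subfamily omits $i$, and if both shatter it, then $\mathcal C'$ also shatters its union with $\{i\}$.

We complete a given pattern to a binary vector by scanning the coordinates, starting from $\mathcal C'=\mathcal C$. At coordinate $i$, guess the bit $a$ that maximizes $\operatorname{sh}(\mathcal C'_{i,a})$, taking $a=0$ in a tie. If the pattern has entry $1-a$, output $1-a$ and replace $\mathcal C'$ by $\mathcal C'_{i,1-a}$. Otherwise output $a$.

Each replacement at least halves $\operatorname{sh}(\mathcal C')$, and $\mathcal C'$ always contains the given pattern. There are thus at most $\log_2\operatorname{sh}(\mathcal C)$ replacements, and their positions determine the output. The set $\mathcal B$ of outputs therefore satisfies
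$$\log|\mathcal B|\le\Gamma(\alpha):=C\alpha^{-p}\log^2(e+n\alpha^p).$$
For each $g$, some $\xi\in\mathcal B$ has $\mathbf 1\{|g|\ge2\alpha\}\le\xi\le\mathbf 1\{|g|>\alpha\}$ on all $2n$ points.

Now set
$$U_\alpha=n\sup_g\big[P(|g|\ge2\alpha)-3P_n(|g|>\alpha)\big].$$
Introduce an independent second sample by Jensen's inequality, condition on the $2n$ points, and swap each pair of points at random. Since $\frac12(e^{1/2}+e^{-3/2})<1$, we obtain
$$\mathbb Ee^{U_\alpha/2}\le\mathbb E\sum_{\xi\in\mathcal B}\prod_{i=1}^n\frac{e^{(\xi_{n+i}-3\xi_i)/2}+e^{(\xi_i-3\xi_{n+i})/2}}2\le e^{\Gamma(\alpha)}.$$

Let $\alpha_j=2B\,2^{-j}$ for $1\le j\le j_*$, where $j_*$ is the first index with $\alpha_{j_*}\le n^{-1/p}$. Apply convexity of the exponential to the variables $U_{\alpha_j}/2-\Gamma(\alpha_j)$, with weights proportional to $\alpha_j^2$, and then Markov's inequality. With probability at least $1-e^{-t}$,
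$$\sum_j\alpha_j^2U_{\alpha_j}\le2\sum_j\alpha_j^2\Gamma(\alpha_j)+Ct\le Ctn\kappa_n^2.$$
For the last step, the sum is at most $C\sum_j\alpha_j^{2-p}(1+j_*-j)^2$, and $\alpha_{j_*}\asymp n^{-1/p}$. The proposition now follows from the pointwise inequalities
$$g^2\le4\alpha_{j_*}^2+16\sum_j\alpha_j^2\mathbf 1\{|g|\ge2\alpha_j\},\qquad\sum_j\alpha_j^2\mathbf 1\{|g|>\alpha_j\}\le\tfrac43g^2.\qquad∎$$

In the next three proofs we take $t=\log(7/\delta)\le C\log(2/\delta)$.

#### 4.3.4 Proof of Theorem 1

Apply Corollary 7 with $\mathcal F=\mathcal H$ and $f_0=f_{\mathcal H}$. In Regimes II–IV take $\theta=m^{-1/2}$. Then $\theta\Delta^2\le Cr(m)$ and $\Phi_N(\theta)\le C(r(m)+\omega_m(1))$, which proves the claim.

In Regime I the corollary is (3), and it remains to choose $\theta$. For $0<d\le2B$, put $u_d=d^{-(2+\bar p)}\Lambda(1/d)$. Since $\Lambda(u_d)\asymp\Lambda(1/d)$, we have
$$r(u_d)\asymp d^2,\qquad\omega_m(d)=d^2\sqrt{u_d/m}.\tag{8}$$

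- If $1\le u_\Delta\le m$, take $\theta=\sqrt{u_\Delta/m}$. Then $\theta(\Delta^2+r(m\theta^2))\le C\omega_m(\Delta)$.
- If $u_\Delta>m$ or $\Delta=0$, then $\Delta^2\le Cr(m)$, and we take $\theta=1$.
- If $u_\Delta<1$, then $1<\Delta\le2B$. The choice $\theta=m^{-1/2}$ gives $\theta(\Delta^2+r(1))\le C\omega_m(\Delta)$. ∎

#### 4.3.5 Proof of Theorem 2

Let $\hat f=f^{\rm star}_{\mathbf z}$ and $g=\hat f-f_{\mathcal H}$. We use the identity
$$\mathcal L_{\mathbf z}\big(\tfrac{f+f'}2\big)=\tfrac12\mathcal L_{\mathbf z}(f)+\tfrac12\mathcal L_{\mathbf z}(f')-\tfrac14P_m(f-f')^2.$$
Both $(f_{\mathbf z}+f_{\mathcal H})/2$ and $(f_{\mathbf z}+\hat f)/2$ lie in the set over which $\hat f$ is a minimizer. Also $\mathcal L_{\mathbf z}(f_{\mathbf z})\le\mathcal L_{\mathbf z}(f_{\mathcal H})+2e_{\mathbf z}$. Comparing $\hat f$ with these two midpoints gives
$$\mathcal L_{\mathbf z}(\hat f)-\mathcal L_{\mathbf z}(f_{\mathcal H})\le-\tfrac14P_m(f_{\mathbf z}-f_{\mathcal H})^2+3e_{\mathbf z},$$
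$$\mathcal L_{\mathbf z}(\hat f)-\mathcal L_{\mathbf z}(f_{\mathcal H})\le-\tfrac12P_m(\hat f-f_{\mathbf z})^2+6e_{\mathbf z}.$$
Averaging with weights $2/3$ and $1/3$, we get
$$\mathcal L_{\mathbf z}(\hat f)-\mathcal L_{\mathbf z}(f_{\mathcal H})\le-\tfrac1{12}P_mg^2+Ce_{\mathbf z}.\tag{9}$$

If instead $\mathcal H$ is convex and $\hat f$ is stationary, then $P_m[2(\hat f-\tilde y)g]\le2Be_{\mathbf z}$. The left side of (9) equals $P_m[2(\hat f-\tilde y)g]-P_mg^2$, so (9) holds again.

In both cases, (4) and (9) give
$$\|\hat f-f_\rho\|^2-\Delta^2\le(P-P_m)h_{g,13/12}-\tfrac1{12}\|g\|^2+C(e_{\mathbf z}+\sigma^{-\beta}).$$
Lemma 5 and Proposition 6, with $\mathcal F=\bar{\mathcal H}$, $f_0=f_{\mathcal H}$ and $\theta=1$, complete the proof. ∎

#### 4.3.6 Proof of Theorem 3

In this proof $\Phi_N$ refers to sample size $n$. Passing from $m$ to $n$ changes $b_\sigma$ only by a constant factor. Put
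$$D=\max\{\min\{\Delta,1\},\,n^{-1/(s+p)}\},\qquad\eta=(nD^s)^{-1/p},\qquad\theta=\eta/D.$$
Then $\Delta\le CD$, $n^{-1/p}\le\eta\le D$, $\theta\in[n^{-1/2},1]$ and $\eta^{-p}\ge\sqrt n$.

Let $E=D\eta$ in Regime IV, and $E=D\eta\log(e+nD^4)$ in Regime III. Substitution gives
$$E\le C(r(m)+\omega_m(\Delta)),\qquad\theta\Delta^2\le CE,\qquad\Phi_N(\theta)\le CE\ \text{ whenever }N\le C\eta^{-p}.\tag{10}$$

We claim that, with probability at least $1-e^{-t}$ over the first block, one of the classes in step 2 has $\Phi_N(\theta)\le CE$ and contains a function $f_0$ with $\|f_0-f_\rho\|^2\le\Delta^2+CtE$.

In Regime III with $D>n^{-1/8}$, the class $\mathcal H$ and $f_0=f_{\mathcal H}$ will do, because $\log(e+n)\le C\log(e+nD^4)$.

In all other cases $D\kappa_n\le CE$ and $\kappa_n\le CD$. Choose $j$ with $\eta/2<2^{-j}\le\eta$. The net $\mathcal H_j$ has $N\le C\eta^{-p}$, and it contains some $f_0$ with $P_n(f_0-f_{\mathcal H})^2\le\eta^2$. Proposition 8 gives $\|f_0-f_{\mathcal H}\|\le C\sqrt t(\eta+\kappa_n)$. Hence
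$$\|f_0-f_\rho\|^2\le\Delta^2+CtD(\eta+\kappa_n)\le\Delta^2+CtE,$$
which proves the claim.

Condition on the first block and apply Corollary 7 to this class. Then condition on the first two blocks and apply it to the set of candidates in step 3. That set has at most $\log_2n+3$ elements, so (10) applies to it as well. With probability at least $1-7e^{-t}$,
$$\|f^{\rm sieve}_{\mathbf z}-f_\rho\|^2\le(1+\theta)^2\Delta^2+Ct(b_\sigma+E)\le\Delta^2+Ct(b_\sigma+E).\qquad∎$$

## 5. Deriving the Lower Bounds

### 5.1 A Hypothesis Space and a Testing Lemma

For $k\ge0$, let $\eta_k=2^{-k/p}$ and $Q_k=\lceil\exp((3+3/p)2^k)\rceil$. Then $Q_k^{-1/4}\le\eta_k/2$. Define
$$\mathcal X=\prod_{k\ge0}\{-1,0,1\}^{Q_k},\qquad\mathcal H=\Big\{x\mapsto\sum_{k\ge0}\eta_kx_{k,j_k}:\ 1\le j_k\le Q_k\Big\}.$$
With the product topology, $\mathcal X$ is compact and metrizable. The set $\mathcal H$ is a continuous image of a product of finite sets, so it is compact in $C(\mathcal X)$.

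Fixing $j_0,\dots,j_{K-1}$ determines a member of $\mathcal H$ to within $C2^{-K/p}$, and the logarithm of the number of such choices is at most $C(2^K-1)$. Thus $\log\mathcal N(\mathcal H,\eta)\le A\eta^{-p}$. We take $B=\max\{3,\sum_k\eta_k\}$.

A *design* consists of a finite set $I$ of indices $k$, amplitudes $a_k\in(0,1]$ for $k\in I$, and a partition of $I$ into cells. Each cell has a mass $\mu>0$, a height $T>0$ and a frequency $\pi\in(0,1]$, and the masses sum to at most 1. In this section, $\mu_k,T_k,\pi_k$ denote the parameters of the cell containing $k$.

**Lemma 11.** *Suppose that a design satisfies*
$$2\sum_{k\in\text{cell}}a_k\le\pi T\ \text{ for each cell},\qquad\sum_{\text{cells}}\mu\pi T^q\le M,\qquad m\mu_ka_k^2\le2^k\pi_kT_k^2\ \text{ for }k\in I.\tag{11}$$
*Put $G=\sum_{k\in I}\mu_ka_k\eta_k$. For every proper estimator $\hat f$ there is a distribution with $\mathbb E|Y|^q\le M$, with $|f_\rho|\le\max_{\text{cells}}\sum_{k\in\text{cell}}a_k$ almost surely, and with*
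$$\Delta^2=\sum_{k\in I}\mu_k(a_k-\eta_k)^2,\qquad\mathbb E\|\hat f-f_\rho\|^2-\Delta^2\ge G/2.$$
*If $a_k\ge\eta_k$ for all $k\in I$, the same holds for every estimator.*

**Proof.** To draw $X$, select a cell with probability equal to its mass. Fill the blocks of coordinates indexed by that cell with independent random signs, and set all other coordinates to zero. If no cell is selected, set $X=0$ and $Y=0$. The functions $x_{k,j}$ with $k\in I$ are orthogonal, and $\|x_{k,j}\|^2=\mu_k$.

For $J=(J_k)_{k\in I}$, put $f_J(x)=\sum_{k\in I}a_kx_{k,J_k}$. On a cell, let $Y=\pm T$ with probabilities $\frac12(\pi\pm f_J(X)/T)$, and $Y=0$ otherwise. By (11) this defines a distribution with $f_\rho=f_J$ and $\mathbb E|Y|^q\le M$. The member of $\mathcal H$ with indices $(j_k)$ is at squared distance
$$\sum_{k\in I}\mu_k\big[(a_k-\eta_k)^2+2a_k\eta_k\mathbf 1\{j_k\ne J_k\}\big]\tag{12}$$
from $f_J$. This gives the formula for $\Delta$.

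Draw $J$ uniformly at random. We claim that every sample-dependent probability vector $w$ on $\{1,\dots,Q_k\}$ satisfies
$$\mathbb Ew_{J_k}\le Q_k^{-1/4}\le\eta_k/2.\tag{13}$$
Condition on the other coordinates of $J$. Let $\mathbb E_0$ refer to the law of the sample when the $k$-th term is deleted from $f_J$, and let $L_j$ be the likelihood ratio of the hypothesis $J_k=j$ against this law. By the first condition in (11), the $\chi^2$-divergence for one observation is at most $\frac43\mu_ka_k^2/(\pi_kT_k^2)$. The third condition then gives $\mathbb E_0L_j^2\le\exp(\frac43\,2^k)\le Q_k^{1/2}$. By Cauchy–Schwarz,
$$\frac1{Q_k}\sum_j\mathbb E_0[L_jw_j]\le\frac1{Q_k}\Big(\sum_j\mathbb E_0L_j^2\Big)^{1/2}\le Q_k^{-1/4},$$
which is (13).

By (13), a proper estimator misses $J_k$ with probability at least $1/2$. Formula (12) then shows that its average excess error is at least $G$.

For an arbitrary estimator, which we may assume square integrable, Bessel's inequality gives
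$$\|\hat f-f_J\|^2\ge\sum_{k\in I}\mu_k|\hat c_k-a_ke_{J_k}|^2.$$
Here $\hat c_k$ is the vector of coefficients of $\hat f$ along $(x_{k,j})_j$, and $e_j$ is the $j$-th unit vector. Let $w$ be the posterior distribution of $J_k$. The posterior mean minimizes quadratic risk, so
$$\mathbb E|\hat c_k-a_ke_{J_k}|^2\ge a_k^2(1-\mathbb E|w|^2)=a_k^2(1-\mathbb Ew_{J_k})\ge a_k^2-a_k\eta_k/2.$$
The average excess error is therefore at least $\sum_k\mu_k(\frac32a_k\eta_k-\eta_k^2)$. This is at least $G/2$ when $a_k\ge\eta_k$ for all $k$.

In both cases, some value of $J$ gives an excess error at least as large as the average. ∎

### 5.2 Proof of Theorem 4

We give designs that satisfy (11) with $M$ depending only on $p$ and $q$. It suffices to obtain the terms $r(m)$ and $\omega_m(\Delta_0)$ separately.

*Regime IV.* Let $D=\max\{\Delta_0,m^{-1/(s+p)}\}$. Take $I=\{k\}$, where $k$ is the least index with $2^k\ge mD^s$, and set $\mu=1$ and $a_k=\max\{\Delta_0,\eta_k\}$. Then $\eta_k\le a_k\le D$, $a_k\asymp D$ and $\Delta\le\Delta_0$.

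If $q\ge2$, take $\pi=1$ and $T=2$. If $q<2$, take $\pi=D^s$ and $T=2\pi^{-1/q}$. In both cases
$$\pi T\ge2D,\qquad\pi T^q=2^q,\qquad2^k\pi T^2\ge4mD^2,$$
so (11) holds. Finally, $G\asymp D^{1-s/p}m^{-1/p}\asymp r(m)+\omega_m(\Delta_0)$.

*Regime III.* The preceding design with $\Delta_0=0$ gives $G\asymp r(m)$. This suffices if $\sqrt m\Delta_0^2<4$. Otherwise use a single cell with $\mu=\pi=1$ and $T=6$, and put
$$I=\{k:\sqrt m\le2^k\le m\Delta_0^2/2\},\qquad a_k=\sqrt{2^k/m}\ge\eta_k.$$
Summing geometric series gives $\sum_ka_k\le3$ and $\Delta^2\le\sum_ka_k^2\le\Delta_0^2$. Thus (11) holds, and $G=|I|/\sqrt m\ge c\,\omega_m(\Delta_0)$.

In Regimes I and II every index forms its own cell. Given $d\in(0,1]$, we choose the indices and masses as follows.

- If $p>p_*$, let $I$ consist of the least $k$ with $\eta_k\le d$, and set $\mu_k=1$.
- If $p<p_*$, let $I=\{0\}$. If $p=p_*$, let $I=\{k:\eta_k\ge d\}$. In both cases put $K=|I|$ and $\mu_k=d^2/(K\eta_k^2)\le1/K$. Note that $K\asymp\Lambda(1/d)$ and that $2^k=\eta_k^{-p_*}$ for $k\in I$.

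In all cases, $cd^2\le\sum_k\mu_k\eta_k^2\le d^2$.

*Regime II.* Here $p\le p_*=s$. Take $d^2=\min\{1,r(m)\}$, so that $md^{2s}\asymp K$. Set
$$a_k=\eta_k,\qquad\pi_k=c_0\,2^k/(m\mu_k),\qquad T_k=2\eta_k/\pi_k.$$
We have $\pi_k\le c_0Kd^{-s}/m\le1$ if the constant $c_0\le1$ is small enough. The first and third conditions in (11) are immediate. Since $s(q-1)=q$,
$$\sum_k\mu_k\pi_kT_k^q=2^qc_0^{1-q}\,(md^{2s}/K)^{q-1}\le C.$$
Lemma 11 therefore applies to all estimators, with $\Delta=0$ and $G=d^2\asymp r(m)$.

*Regime I.* Take $\pi_k=1$. Let $T_k=2$ if $p>p_*$, and $T_k=2(\eta_k/d)^{2/q}$ otherwise. With $u_d$ as in (8), direct computation gives
$$\sum_k\mu_kT_k^q=2^q,\qquad\frac{2^kT_k^2}{\mu_k\eta_k^2}\ge c_0u_d$$
for a constant $c_0\in(0,1]$. Hence (11) holds for $a_k=\lambda\eta_k$, where $\lambda^2=\min\{1,c_0u_d/m\}$. This design has $\Delta\le d$ and $G\ge c\lambda d^2$.

First take $d=c_1\sqrt{r(m)}$ with $c_1\le1$. Then $\Lambda(1/d)\ge c\Lambda(m)$ uniformly in $c_1$, so a small constant $c_1$ ensures $d\le1$ and $c_0u_d\ge m$. Thus $\lambda=1$ and $\Delta=0$, and every estimator has excess error at least $c\,r(m)$.

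Next consider proper estimators and take $d=\Delta_0>0$. If $u_d\le m$, then $G\ge c\,\omega_m(\Delta_0)$ by (8). If $u_d>m$, then (8) gives
$$\omega_m(\Delta_0)\le Cr(u_d)\sqrt{u_d/m}\le Cr(m),$$
because $2/(2+\bar p)>1/2$. The first choice of $d$ already covers this case. ∎

## 6. The Role of $\sigma$ and Other Robust Losses

In (2) the scale parameter multiplies the capacity term, so its best value depends on $p$. In Theorems 1–3 it appears only through $\sigma^{-\beta}+\sigma/m$. Under a fourth moment, the single choice $\sigma=m^{1/3}$ therefore gives the optimal rate for every $p$ and every $\Delta$. We do not claim that $b_\sigma$ is sharp for each individual $\sigma$.

The proofs use the loss only through Lemma 5 and the bound $|\tilde y|\le C\min\{|y|,\sigma\}$. Consider any loss $\sigma^2\phi((y-u)/\sigma)$ such that $\phi'$ is bounded and Lipschitz, $\phi'(0)=0$, and
$$|\phi''(v)-2|\le C\min\{1,|v|^\nu\}\quad\text{almost everywhere, for some }\nu>0.$$
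Put $\tilde y=\frac\sigma2\phi'(y/\sigma)$. The proof of Lemma 5 goes through with $\zeta(y)=\min\{1,((B+|y|)/\sigma)^\nu\}$, so Theorems 1–3 hold with $\beta=\min\{q-1,\nu\}$.

After normalization, the Cauchy and Tukey losses have $\nu=2$. Huber's loss admits every $\nu$, and $\sigma=m^{1/q}$ then gives $b_\sigma\le2r(m)$ for all $q>1$. The lower bounds of Theorem 4 are thus also attained for $q>4$.

## 7. Concluding Remarks

We have shown that correntropy regression satisfies oracle inequalities with leading constant 1 under an unconditional moment bound. We have also identified the optimal remainder, for proper and for arbitrary estimators, as a function of the sample size and the approximation error. Two questions are not settled here. One is the exact logarithmic factor at $p=q=2$, where the four regimes meet. The other is whether the optimal remainders over nonconvex spaces can be attained by efficient algorithms.
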